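\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtr}{\Delta_{tr}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\SW}{\mathrm{SWAP}}
\newcommand{\ket}[1]{|#1\rangle}

\title{Sample Complexity of PAC Learning Finite Classes of Quantum Channels from Unknown Inputs, and the Programmable State Discrimination Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chung and Lin proved an Occam's razor theorem for quantum channels, assuming that every input comes with a full classical description. We determine the cost of removing this assumption. In our model an example consists of $k$ copies of an unknown pure state, drawn from an unknown distribution, and $\ell$ copies of the output of the target channel on that state. The target belongs to a known class of $N$ channels whose outputs have rank at most $r$.

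Let $m=\min(k,\ell)$. For constant failure probability and for average trace distance error $\eps$ below an absolute constant, the worst-case number of examples needed for proper learning is
\[
\Theta\left(\left(\frac1\eps+\frac1{m\eps^2}+\frac{r^2-1}{(k-1)m\eps^4}\right)\log N\right),
\]
where the last term is zero if $r=1$. The dimensions do not appear. For mixed outputs, learning can be impossible with one copy of each input and is always possible with two. With one copy of each output, $\Theta(r^2/\eps^2)$ input copies are necessary and sufficient to match the rate given by classical descriptions.

The main tool is an estimator of a smoothed Helstrom observable that is programmed by copies of two unknown states and can be reused on many test systems. It also settles \emph{programmable state discrimination}: given $k$ copies each of two unknown $\eps$-far states of rank at most $r$, and $\ell$ copies of one of them, decide which one. For $r\ge2$ and small $\eps$, this is possible in every dimension exactly when $m\gtrsim1/\eps^2$ and $km\gtrsim r^2/\eps^4$, up to absolute constants.
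\end{abstract}

\section{Introduction}

In the probably approximately correct (PAC) model \cite{Val}, a learner sees pairs $(x,c^*(x))$, where $x$ comes from an unknown distribution $D$ and $c^*$ is an unknown member of a known concept class $C$. It must find a concept whose average error under $D$ is at most $\eps$. Occam's razor \cite{BEHW} says that $O(\log|C|/\eps)$ examples suffice for Boolean concepts.

Chung and Lin \cite{CL} carried this theorem over to quantum channels, with error measured by
\[
\Delta_D(c,c')=\E_{x\sim D}\,\dtr(c(x),c'(x)).
\]
At constant confidence, their learners use $O(\log|C|/\eps^2)$ examples for pure outputs and $O(\log^4|C|/\eps^2)$ for mixed outputs. Only half of their data is quantum, however. Citing the no-cloning theorem, they give the learner a complete classical description of each input. Both algorithms depend on it, because they compute $c(x)$ for every concept $c$.

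A learner who does not control the source of the inputs may well have no such description. Suppose that the source emits a short burst of identical states and then drifts to a new state. The learner can keep $k$ states from each burst and let $\ell$ pass through the device, and no cloning is involved. Recovering the description by tomography would take a burst of length exponential in the number of qubits. Does Occam's razor survive with short bursts, and how many copies is a description worth?

We answer both questions. Call $x^{\otimes k}\otimes c^*(x)^{\otimes\ell}$, with $x\sim D$ hidden, a \emph{$(k,\ell)$-example}. Say that $C$ has \emph{rank at most $r$} if each of its channels maps all pure states to states of rank at most $r$. This holds when the Kraus ranks, or the output dimension, are at most $r$. Put
\begin{equation}\label{eq:phi}
m=\min(k,\ell),\qquad
\Phi=\frac1\eps+\frac1{m\eps^2}+\frac{r^2-1}{(k-1)m\eps^4}.
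\end{equation}
The last term is $0$ when $r=1$, and is $\infty$ when $r\ge2$ and $k=1$.

\begin{thm}[main theorem]\label{thm:main}
There is an absolute constant $\eps_0>0$ such that the following holds for all $N\ge2$, $r,k,\ell\ge1$, $0<\eps\le\eps_0$ and $0<\delta\le1/10$. Let $T^*$ be the proper $(\eps,\delta)$-PAC sample complexity from $(k,\ell)$-examples, in the worst case over all dimensions and all classes of size at most $N$ and rank at most $r$. Then
\[
\Omega\big(\Phi\log(N/\delta)\big)\ \le\ T^*\ \le\ O\big(\Phi\log(N/\delta)\log(1/\delta)\big),
\]
with absolute constants. In particular, $T^*=\Theta(\Phi\log N)$ for $\delta=1/10$.
\end{thm}

Table~\ref{tab} lists some special cases. A learner with descriptions can prepare as many input copies as it likes. The theorem therefore contains the model of \cite{CL}, where it gives $\Theta(\log N/\eps^2)$ at constant confidence for outputs of any rank.

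\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Outputs & Data in one example & Number of examples\\ \hline\hline
pure & description of input, $\ell=1$ & $O(\log N/\eps^2)$ \cite{CL}\\ \hline
mixed & description of input, $\ell=1$ & $O(\log^4N/\eps^2)$ \cite{CL}\\ \hline\hline
pure & $k=\ell=1$ & $\Theta(\log N/\eps^2)$\\ \hline
rank $r\ge2$ & $k=1$, any $\ell$ & no finite number\\ \hline
rank $r\ge2$ & $k=2$, any $\ell$ & $\Theta(r^2\log N/\eps^4)$\\ \hline
rank $r$ & $k\ge r^2/\eps^2$, $\ell=1$ & $\Theta(\log N/\eps^2)$\\ \hline
rank $r$ & $k=\ell\ge r/\eps^{3/2}$ & $\Theta(\log N/\eps)$\\ \hline
\end{tabular}
\caption{Worst-case proper sample complexity for $\delta=1/10$ and $\eps\le\eps_0$. The last five rows follow from Theorem~\ref{thm:main}.}
\label{tab}
\end{table}

As an application, consider circuits on $n$ qubits with $G$ gates from a fixed finite set of unitary gates. Suppose that they discard only $w$ designated qubits, or output only $w$ designated qubits. Such a class has rank at most $2^w$. It can be learned at constant confidence from $O(4^wG\log(n+G)/\eps^4)$ examples, each with two input copies and one output copy. An exponential dependence on $w$ cannot be avoided, even for a class of two circuits (Remark~\ref{rem:wires}). So the polynomial learnability of general circuits proved in \cite{CL} does depend on the descriptions.

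Our results concern the number of examples. We make no claim about running time, and a factor $\log(1/\delta)$ remains between the bounds when $\delta$ tends to zero.

\subsection{Programmable State Discrimination and Related Problems}

The difficulty is already present with two concepts and a single input. The learner can manufacture copies of the two predicted outputs $\rho$ and $\rho'$, but it does not know what they are. It has to decide which of them equals the observed output $\sigma$. This is \emph{programmable state discrimination}, studied for pure states in \cite{BH} and for mixed qubits in \cite{SBCM,GK}. We find the full trade-off between the two kinds of copies.

\begin{thm}\label{thm:prog}
There are absolute constants $c_1,c_2>0$ with the following property. Let $r\ge2$ and $0<\eps\le\eps_0$. We are given $k$ copies each of unknown states $\rho,\rho'$ of rank at most $r$ with $\dtr(\rho,\rho')\ge\eps$, and $\ell$ copies of $\sigma\in\{\rho,\rho'\}$. If
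\[
m\ge c_2/\eps^2\qquad\text{and}\qquad km\ge c_2r^2/\eps^4,
\]
then $\sigma$ can be identified with error at most $1/10$, in every dimension. If $\sigma$ can be identified with that error in dimension $r$, then both inequalities hold with $c_1$ in place of $c_2$.
\end{thm}

The balanced point $k=\ell=\Theta(r/\eps^2)$ is familiar from quantum state certification \cite{BOW,OW}. Theorem~\ref{thm:prog} shows that extra program copies can replace test copies, down to $\ell=\Theta(1/\eps^2)$, which is the cost when $\rho$ and $\rho'$ are known. For classical distributions, Gerber and Polyanskiy \cite{GP} found a region of the same shape under the name \emph{likelihood-free hypothesis testing}. Theorem~\ref{thm:prog} is a quantum counterpart of their result.

\subsection{Related Works}

Fanizza, Quek and Rosati \cite{FQR} extend \cite{CL} to infinite classes and to agnostic learning, still with classical inputs. Learning from quantum inputs with classical labels is studied in \cite{HPS,PG}. Pairs of unknown pure states are used to emulate a unitary in \cite{ML} and to train quantum networks in \cite{Beer}. The generalization bounds of \cite{Caro} count distinct training examples, for a loss given by an observable. We know of no earlier characterization of learning in trace distance when the inputs and the mixed outputs are both unknown and limited in number.

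We also need to choose among $N$ hypotheses using tests that do not commute, a problem studied by B\u{a}descu and O'Donnell \cite{BO}. Dimension-free shadow tomography \cite{JHL,GPSTW} would do this with one extra factor of $\log N$. Lemma~\ref{lem:select} avoids that factor. The dependence on $k$, $\ell$ and $r$, which is the subject of this paper, is independent of that step.

\subsection{Technical Overview}

\paragraph{Pure state algorithm} We apply a candidate channel to the input copies and compare the results with the observed outputs by swap tests. The target never fails such a test.

\paragraph{Mixed state algorithm} If we knew $H=(\rho'-\rho)/2$, we would measure its sign. From $K$ program copies we instead build an observable $A$ whose average over the program is $f(H)$, where $f$ is a sign function smoothed at scale $1/\sqrt K$. The observable is a Fej\'er sum of products of partial swaps. Partial swaps come from density matrix exponentiation \cite{LMR,KLLOY}, and smoothed signs of $H$ have been used to estimate trace distance \cite{WZ}. Our analysis uses no simulation error bound, because the mean of $A$ is known exactly. The signal per test copy is at least of order $\min(\eps,\sqrt K\eps^2/r)$, even when $K=1$.

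\paragraph{Reusing the program} Dividing the program among the test copies would cancel the benefit of having several. We use the whole program for every test copy, so its fluctuations are shared among them. The key estimate, Lemma~\ref{lem:reuse}, bounds the shared fluctuation by the \emph{operator} norm of the difference between the observed and predicted states. This allows $K$ test copies to share a program of size $K$.

\subsection{Lower Bounds and Agnostic Model}

The term $r^2/\eps^4$ comes from Haar random inputs on $\C^r\otimes\C^s$ with $s\approx r/\eps^2$. Their marginals on $\C^r$ are about $\eps$ from maximally mixed. Yet, given $t$ copies of the input, one more marginal differs from a maximally mixed state by only $t/s^2$ in relative entropy.

We assume that the target lies in $C$. Chung and Lin showed that agnostic learning has no dimension-free sample bound for mixed outputs, and asked about pure outputs. Section~\ref{sec:agn} shows that there is no such bound for proper learning of two unitary concepts, at any approximation factor below $3$.

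\section{Preliminary}

All systems are finite dimensional. We write $\log$ for the binary logarithm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for Schatten norms. Trace distance and fidelity are $\dtr(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, and $\KL$ is quantum relative entropy in nats. We use data processing and the standard inequalities
\begin{equation}\label{eq:std}
\dtr^2\le1-F^2,\qquad F^2\ge e^{-\KL}.
\end{equation}
We also use that $\ln x$ and $-1/x$ are operator monotone and that $-x\ln x$ is operator concave.

\subsection{Chebyshev Bound}

If $\eta_1,\dots,\eta_b\in[0,1]$ are i.i.d.\ with mean $\mu\ge\eps$, their average has variance at most $\mu/b$. Hence
\begin{equation}\label{eq:cheb}
\Pr\Big[\frac1b\sum_t\eta_t<\frac\eps2\Big]\le\frac4{b\eps}.
\end{equation}

\subsection{Random Purification}

\begin{thm}[\cite{TWZ}]\label{thm:purify}
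For $s\ge r$ and $k\ge1$ there is a channel that, for every state $\rho$ on $\C^r$, maps $\rho^{\otimes k}$ to $\E\,\phi^{\otimes k}$, where $\phi$ is a uniformly random purification of $\rho$ in $\C^r\otimes\C^s$.
\end{thm}

The case $s>r$ follows from $s=r$ by applying the same Haar random isometry to all $k$ purifying registers. We use this theorem only for a lower bound.

\subsection{A Selection Measurement}

\begin{lem}[selection]\label{lem:select}
Let $N\ge2$ and let $0\le P_{ij}\le I$, for $i,j\in[N]$, be known operators. For a state $\Omega$ put $v(i)=\max_j\tr(\Omega P_{ij})$. For every $n$ there is a measurement, independent of $\Omega$, whose outcome $\hat\imath$ on $\Omega^{\otimes n}$ satisfies
\[
\E\,v(\hat\imath)\le\min_iv(i)+11\sqrt{(\ln N)/n}.
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{Problem Definitions}

\subsection{Learning Quantum Channels from Unknown Inputs}

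A concept class $C$ is a finite set of known channels with common input and output spaces. For a target $c^*\in C$ and a distribution $D$ on pure input states, a $(k,\ell)$-example is one copy of
\[
\Omega_{c^*,D}=\E_{x\sim D}\big[x^{\otimes k}\otimes c^*(x)^{\otimes\ell}\big].
\]
A \emph{proper $(\eps,\delta)$-PAC learner} with $T$ examples is a measurement on $\Omega_{c^*,D}^{\otimes T}$ with outcome $h\in C$. For all $c^*$ and $D$, it must satisfy $\Delta_D(h,c^*)\le\eps$ with probability at least $1-\delta$. It may depend on $C$ and on the parameters. The sample complexity of $C$ is the least such $T$, and is infinite if there is none.

Our upper bounds need less than this definition provides. They allow mixed inputs, and they use the rank bound only for the outputs $c^*(x)$ of the target with $x\sim D$.

\subsection{Comparison Tests}

\begin{defn}\label{def:tests}
A family of \emph{comparison tests of length $b$} assigns to each ordered pair $(c,c')\in C^2$ a measurement on $b$ examples with outcomes \emph{keep} and \emph{reject}. For all $c^*$ and $D$ it must satisfy:
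\begin{enumerate}
\item For every $c'$, the test $(c^*,c')$ rejects with probability at most $0.01$.
\item If $\Delta_D(c,c^*)>\eps$, the test $(c,c^*)$ rejects with probability at least $0.99$.
\end{enumerate}
\end{defn}

\begin{lem}[from tests to a learner]\label{lem:reduce}
If $C$ has size $N\ge2$ and has comparison tests of length $b$, then for $\delta\le1/10$ it has a proper $(\eps,\delta)$-PAC learner using $O(b\log(N/\delta)\log(1/\delta))$ examples.
\end{lem}
\begin{proof}
Group the examples into blocks of size $b$, each in the state $\Omega=\Omega_{c^*,D}^{\otimes b}$. Let $P_{ij}$ be the rejection operator of the test $(c_i,c_j)$. The target has $v\le0.01$, and every concept with error above $\eps$ has $v\ge0.99$. With $\lceil19000\ln N\rceil$ blocks, Lemma~\ref{lem:select} gives a candidate $i$ with $\E v(i)\le0.09$. So $v(i)\le0.2$ with probability at least $1/2$.

To check a candidate $i$, take $n$ fresh blocks and measure $W=\sum_j(e^{P_{ij}})^{\otimes n}$. Approve $i$ if the result is at most $e^{0.6n}$. For $0\le P\le I$ we have $e^P\le I+(e-1)P$ and $e^{-P}\le I-(1-1/e)P$. If $v(i)\le0.2$, the mean of $W$ is therefore at most $Ne^{0.35n}$. If $v(i)\ge0.99$, the mean of $W^{-1}$ is at most $e^{-0.9n}$, because $W^{-1}\le(e^{-P_{ij}})^{\otimes n}$ for every $j$. By Markov's inequality, the check errs in either case with probability at most $Ne^{-n/4}$.

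Draw and check $R=\lceil\log(2/\delta)\rceil$ independent candidates with $n=\lceil4\ln(2RN/\delta)\rceil$. Output the first one approved, or any concept if there is none. With probability at least $1-\delta$, some candidate has $v\le0.2$ and no check errs. The output then has error at most $\eps$.
\end{proof}

\section{PAC Learning from Unknown Inputs with Pure State Output}

\begin{thm}\label{thm:pure}
For $r=1$ and all $k,\ell\ge1$, there is a proper $(\eps,\delta)$-PAC learner using
\[
O\left(\Big(\frac1\eps+\frac1{m\eps^2}\Big)\log(N/\delta)\log(1/\delta)\right)
\]
examples.
\end{thm}

\begin{alg}[test $(c,c')$ for pure outputs]\label{alg:pure}
In each of $b$ examples, apply $c$ to $m$ input copies. Run a swap test between each result and its own output copy. Reject if any antisymmetric outcome occurs.
\end{alg}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
If $c=c^*$, every swap test compares equal pure states, so Algorithm~\ref{alg:pure} never rejects.

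Suppose $\Delta_D(c,c^*)>\eps$. Let $x_1,\dots,x_b$ be the hidden inputs and put $\eta_t=\dtr(c(x_t),c^*(x_t))$. Since $c^*(x_t)$ is pure, \eqref{eq:std} shows that each swap test in example $t$ gives the antisymmetric outcome with probability at least $\eta_t^2/2$. If the $\eta_t$ average at least $\eps/2$, the probability of keeping $c$ is at most
\[
\exp\Big(-\frac m2\sum_t\eta_t^2\Big)\le e^{-bm\eps^2/8}.
\]
By \eqref{eq:cheb}, the overall probability is at most $4/(b\eps)+e^{-bm\eps^2/8}$. This is below $0.01$ for some $b=O(1/\eps+1/(m\eps^2))$. Apply Lemma~\ref{lem:reduce}.
\end{proof}

\section{PAC Learning from Unknown Inputs with Mixed State Output}

We first construct the programmable observable, then bound its fluctuations, and finally turn it into a comparison test. Throughout this section $k\ge2$, and
\[
K=\lfloor k/2\rfloor,\qquad p=\min(\ell,K),\qquad \kappa=10^{-3},\qquad
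\lambda=\kappa\sqrt K,\qquad \theta=\arcsin\frac{\lambda}{2K}.
\]

\begin{defn}
A \emph{signed copy} of $(\rho',\rho)$ is a flag qubit together with a system, in the state
\[
\omega=\tfrac12|0\rangle\langle0|\otimes\rho'+\tfrac12|1\rangle\langle1|\otimes\rho.
\]
We write $Z$ for the Pauli operator on the flag and put $H=(\rho'-\rho)/2$. Thus $\tr[\omega(Z\otimes M)]=\tr(HM)$ for every $M$.
\end{defn}

The \emph{program} consists of $K$ signed copies of $(\rho',\rho)$, in slots $1,\dots,K$. Let $o$ be one more system, called the \emph{probe}. Define
\begin{gather*}
S_t=Z_t\,\SW_{t,o},\qquad U_q=e^{i\theta S_1}\cdots e^{i\theta S_q},\qquad U_0=I,\\
A=\sum_{q=1}^Kw_q\,\frac{U_q-U_q^\dagger}{2i},\qquad w_q=\frac1q\Big(1-\frac q{K+1}\Big).
\end{gather*}
The Hermitian operator $A$ does not depend on the states. The choice of $\theta$ gives
\begin{equation}\label{eq:weights}
\sum_{q=1}^Kw_q\sqrt q\,\sin\theta\le2\sqrt K\sin\theta=\kappa.
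\end{equation}

Let $\E_t[M]=\tr_t(\omega_tM)$ be the average over slot $t$, and let $\E_P=\E_1\cdots\E_K$. These maps are unital and completely positive. A left or right factor that does not act on slot $t$ can be pulled out of $\E_t$. Since $S_t^2=I$ and $\E_tS_t=H$, acting on the probe, we get
\begin{equation}\label{eq:z}
\E_te^{i\theta S_t}=z,\qquad \E_PU_q=z^q,\qquad\text{where } z=\cos\theta\,I+i\sin\theta\,H.
\end{equation}
The operator $z$ is normal and $\cos^2\theta\,I\le z^\dagger z\le I$.

\begin{lem}[smoothed sign]\label{lem:sign}
We have $\E_PA=f(H)$ for an odd real polynomial $f$ satisfying
\[
\tfrac1{16}\min(1,\lambda x)\le f(x)\le\tfrac\pi2\qquad(0\le x\le1).
\]
Moreover $\E_P[A^2]\le3I$.
\end{lem}
\begin{proof}
By \eqref{eq:z}, $f(x)=\sum_qw_q\operatorname{Im}\zeta^q$, where $\zeta=\cos\theta+ix\sin\theta$ lies in the closed unit disc. This expression is odd in $x$ and harmonic in $\zeta$. On the unit circle it is a Fej\'er mean of the sawtooth function $\sum_{q\ge1}\sin(q\varphi)/q$, whose modulus is at most $\pi/2$. The maximum principle gives $|f|\le\pi/2$ on $[-1,1]$.

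Differentiating gives $f'(x)=\sin\theta\,\operatorname{Re}J(\zeta)$, where
\[
J(\zeta)=\frac K{K+1}\sum_{j=0}^{K-1}\Big(1-\frac jK\Big)\zeta^j.
\]
The Fej\'er kernel is nonnegative, so $\operatorname{Re}J\ge0$ on the circle and hence on the disc. Thus $f$ is nondecreasing on $[-1,1]$.

If $0\le x\le\min(1,1/(2\lambda))$, then $|1-\zeta|\le\sin^2\theta+x\sin\theta\le1/(2K)$. So $\operatorname{Re}\zeta^j\ge1/2$ for $j<K$. The coefficients of $J$ sum to $K/2$, and therefore $f'(x)\ge(K/4)\sin\theta=\lambda/8$. Integrating proves the lower bound.

For the second moment, use the seminorm $M\mapsto\|\E_P[M^\dagger M]\|^{1/2}$. We have
\[
\E_P\big[(U_q-z^q)^\dagger(U_q-z^q)\big]=I-(z^\dagger z)^q\le q\sin^2\theta\,I,
\]
and the same holds for the adjoint of $U_q-z^q$. By \eqref{eq:weights}, $A-f(H)$ has seminorm at most $\kappa$. Hence
\[
\E_P[A^2]=f(H)^2+\E_P[(A-f(H))^2]\le(\pi^2/4+\kappa^2)I\le3I.\qedhere
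\]
\end{proof}

The next lemma controls the correlation between two probes that share a program.

\begin{lem}[reuse of the program]\label{lem:reuse}
For a Hermitian operator $X$ on the probe, let $B=\tr_o(XA)$, a Hermitian operator on the program. Then
\[
\E_PB=\tr\big(Xf(H)\big),\qquad \E_P[B^2]-(\E_PB)^2\le\kappa^2\|X\|^2.
\]
\end{lem}
\begin{proof}
The mean follows from Lemma~\ref{lem:sign}. Put $B_q=\tr_o(XU_q)$, so that $B=\sum_qw_q(B_q-B_q^\dagger)/(2i)$. Telescoping gives
\[
U_q-z^q=\sum_{t=1}^qU_{t-1}(e^{i\theta S_t}-z)z^{q-t}
=i\sin\theta\sum_{t=1}^qU_{t-1}(S_t-\E_tS_t)z^{q-t}.
\]
Therefore
\[
B_q-\E_PB_q=i\sin\theta\sum_{t=1}^q(a_t-\E_ta_t),\qquad
a_t=Z_t\tr_o\big[z^{q-t}XU_{t-1}\,\SW_{t,o}\big].
\]
If $M$ does not act on slot $t$, then $\tr_o[M\,\SW_{t,o}]$ is the operator $M$ with the probe renamed as system $t$. This is immediate for tensor products and follows in general by linearity. In particular, the partial trace costs no dimension factor:
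\[
\|a_t\|=\|z^{q-t}XU_{t-1}\|\le\|X\|.
\]

Let $d_t=a_t-\E_ta_t$. It acts on slots $1,\dots,t$ and satisfies $\E_td_t=0$. So $\E_P[d_u^\dagger d_t]=0$ for $u\ne t$, as one sees by averaging over the later slot first. Also
\[
\E_P[d_t^\dagger d_t]=\E_P[a_t^\dagger a_t]-\E_P[(\E_ta_t)^\dagger\E_ta_t]\le\|X\|^2.
\]
The same statements hold for the adjoints. Thus $B_q-\E_PB_q$ and its adjoint both have size at most $\sqrt q\sin\theta\,\|X\|$ in the seminorm $M\mapsto\E_P[M^\dagger M]^{1/2}$. The triangle inequality and \eqref{eq:weights} finish the proof.
\end{proof}

Now let $\sigma$ be a third state, and take $p$ signed copies of $(\sigma,\rho)$ as probes. Let $Z'_a$ be the flag operator of probe $a$, and let $A_a$ be $A$ acting on the program and the system of that probe. We measure the single observable
\[
Y=\frac1p\sum_{a=1}^pZ'_aA_a.
\]
Its summands need not commute.

\begin{lem}[the estimator]\label{lem:est}
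Let $\gamma=\tr(Hf(H))\ge0$.
\begin{enumerate}
\item If $\sigma=\rho$, the result of measuring $Y$ has mean $0$ and variance at most $3/p$.
\item If $\sigma=\rho'$, it has mean $\gamma$ and variance at most $4/p+256\kappa^2\gamma^2$.
\item If $\rho'$ has rank at most $r$, then $\gamma\ge\frac r{16}\,g\big(\frac{\dtr(\rho,\rho')}{2r}\big)$, where $g(x)=\frac{\lambda x^2}{1+\lambda x}$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $X=(\sigma-\rho)/2$. Averaging $Z'_aA_a$ over probe $a$ gives the operator $B$ of Lemma~\ref{lem:reuse}. So $Y$ has mean $\tr(Xf(H))$. In the expansion of $Y^2$, each term with $a\ne a'$ has mean $\E_P[B^2]/p^2$. Each diagonal term has mean at most $3/p^2$ by Lemma~\ref{lem:sign}. It follows that
\[
\Var Y\le3/p+\kappa^2\|X\|^2.
\]
The first claim is the case $X=0$.

For the second, $X=H$. If $\|H\|\le1/\lambda$, then $\kappa^2\|H\|^2\le1/K\le1/p$. Otherwise the eigenvalue of largest modulus contributes at least $\|H\|/16$ to $\gamma$, and all other contributions are nonnegative. In that case $\kappa^2\|H\|^2\le256\kappa^2\gamma^2$.

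For the third, $g$ is increasing and convex on $[0,\infty)$, and
\begin{equation}\label{eq:g}
\tfrac12\min(x,\lambda x^2)\le g(x)\le\min(x,\lambda x^2).
\end{equation}
Since $H\le\rho'/2$, it has at most $r$ positive eigenvalues. Their sum is $\dtr(\rho,\rho')/2$. Each such eigenvalue $x$ contributes at least $g(x)/16$ to $\gamma$. Pad the list with zeros to length $r$ and apply Jensen's inequality.
\end{proof}

Set
\[
\gamma_0=\frac1{512}\min\Big(\eps,\frac{\lambda\eps^2}r\Big).
\]

\begin{lem}[summing over different inputs]\label{lem:sum}
Let $(\rho_t,\rho'_t,\sigma_t)$, for $t\in[b]$, be triples of states, and suppose $bp\gamma_0^2\ge4000$. Measure $Y$ independently for each triple, and reject if the results sum to at least $b\gamma_0/2$.
\begin{enumerate}
\item If $\sigma_t=\rho_t$ for all $t$, we reject with probability at most $0.003$.
\item If $\sigma_t=\rho'_t$ has rank at most $r$ for all $t$, and $\frac1b\sum_t\dtr(\rho_t,\rho'_t)\ge\eps/2$, we reject with probability at least $0.994$.
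\end{enumerate}
\end{lem}
\begin{proof}
In the first case the sum has mean $0$ and variance at most $3b/p$. Chebyshev's inequality bounds the rejection probability by $12/(bp\gamma_0^2)\le0.003$.

In the second case the mean is $\Gamma=\sum_t\gamma_t$. By Lemma~\ref{lem:est}, Jensen's inequality and \eqref{eq:g},
\[
\Gamma\ge\frac{br}{16}\,g\Big(\frac\eps{4r}\Big)\ge b\gamma_0.
\]
Since $\sum_t\gamma_t^2\le\Gamma^2$, the variance is at most $4b/p+256\kappa^2\Gamma^2$. The sum is therefore below $\Gamma/2$ with probability at most $16/(bp\gamma_0^2)+1024\kappa^2<0.006$.
\end{proof}

Since $K\ge k/3$ and $p\ge m/3$, we have
\begin{equation}\label{eq:cost}
\frac1{p\gamma_0^2}=O\Big(\frac1{m\eps^2}+\frac{r^2}{km\eps^4}\Big).
\end{equation}
Lemma~\ref{lem:sum} with $b=1$ now proves the sufficiency part of Theorem~\ref{thm:prog}, for a large enough $c_2$. It uses at most $K+p\le k$ copies of $\rho$, at most $K$ copies of $\rho'$, and at most $p\le\ell$ copies of $\sigma$.

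\begin{alg}[test $(c,c')$ for mixed outputs]\label{alg:mixed}
Let $b=\lceil2000/\eps+4000/(p\gamma_0^2)\rceil$. In each of $b$ examples, with hidden input $x$, do the following.
\begin{enumerate}
\item Make $K$ signed copies of $(c'(x),c(x))$. For each, toss a fair flag and accordingly apply $c'$ or $c$ to one input copy.
\item Make $p$ signed copies of $(c^*(x),c(x))$. For each, toss a fair flag and accordingly take an output copy or apply $c$ to a fresh input copy.
\item Measure $Y$.
\end{enumerate}
Reject if the $b$ results sum to at least $b\gamma_0/2$.
\end{alg}

\begin{thm}\label{thm:mixed}
For $r\ge2$, $k\ge2$ and $\ell\ge1$, there is a proper $(\eps,\delta)$-PAC learner using $O(\Phi\log(N/\delta)\log(1/\delta))$ examples.
\end{thm}
\begin{proof}
Condition on the hidden inputs $x_1,\dots,x_b$. Algorithm~\ref{alg:mixed} is then the procedure of Lemma~\ref{lem:sum} for the triples $(c(x_t),c'(x_t),c^*(x_t))$. If $c=c^*$, it rejects with probability at most $0.003$.

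Suppose $c'=c^*$ and $\Delta_D(c,c^*)>\eps$. By \eqref{eq:cheb}, the distance condition of Lemma~\ref{lem:sum} fails with probability at most $0.002$. So the test rejects with probability at least $0.992$. These are therefore comparison tests, and $b=O(\Phi)$ by \eqref{eq:cost}. Apply Lemma~\ref{lem:reduce}.
\end{proof}

Theorems~\ref{thm:pure} and~\ref{thm:mixed} give the upper bound in Theorem~\ref{thm:main} whenever $\Phi$ is finite.

\section{Lower Bounds}

We reduce to classes of two concepts, analyze Haar random inputs, and then construct hard pairs for the three terms of $\Phi$.

\subsection{From Two Concepts to Many}

A \emph{hard pair of cost $\beta$} consists of channels $c_0,c_1$ and distributions $D_0,D_1$ on pure states such that
\[
\Delta_{D_0}(c_0,c_1)\ge5\eps,\qquad \Delta_{D_1}(c_0,c_1)\ge5\eps,\qquad
F(\Omega_{c_0,D_0},\Omega_{c_1,D_1})\ge1-\beta.
\]
We also require that both channels are unitary, or that both have output dimension $r$.

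\begin{lem}\label{lem:assouad}
If a hard pair of cost $\beta$ exists, then there is a class of size at most $N$ and rank at most $r$ for which every proper learner with $T$ examples and $\delta\le1/10$ satisfies
\[
T\beta\ge0.08\lfloor\log N\rfloor.
\]
If $\beta\le1/2$, it also satisfies $T\beta\ge\frac14\ln\frac1{4\delta}$.
\end{lem}
\begin{proof}
We use Assouad's hypercube argument. Let $L=\lfloor\log N\rfloor$ and add a label register $\C^L$ to the input. For $y\in\{0,1\}^L$, the concept $c_y$ applies $c_{y_u}$ when the label is $u$. In the unitary case it does so as a controlled unitary. Otherwise it measures and discards the label. Either way the class has rank at most $r$.

In world $y$ the target is $c_y$, the label $u$ is uniform, and the rest of the input is drawn from $D_{y_u}$. An example is block diagonal in $u$. So if two worlds differ in $j$ coordinates, their examples have fidelity at least $1-j\beta/L$. The concept of either world has error at least $5\eps j/L$ in the other.

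A successful learner thus gets at most $L/5$ coordinates wrong, and the expected fraction of wrong coordinates is at most $0.3$. Averaging over $y$ and over coordinates, some two neighboring worlds are distinguished with average error at most $0.3$. Their $T$-example states have trace distance at least $0.4$. By \eqref{eq:std}, $1-2T\beta/L\le0.84$, which is the first bound.

The learner also distinguishes the worlds $0^L$ and $1^L$ with error at most $\delta$. For $\beta\le1/2$ this gives $e^{-4T\beta}\le(1-\beta)^{2T}\le4\delta$.
\end{proof}

\subsection{Haar Random Inputs}

Let $s\ge r\ge2$, and let $\psi$ be a Haar random pure state on $\C^r\otimes\C^s$. Write $\psi_A$ for its marginal on $\C^r$, and put
\[
\tau=I/r,\qquad \Theta_{k,\ell}=\E\big[\psi^{\otimes k}\otimes\psi_A^{\otimes\ell}\big].
\]

\begin{lem}\label{lem:far}
There is an absolute constant $a_0>0$ such that $\dtr(\psi_A,\tau)\ge a_0\sqrt{r/s}$ with probability at least $0.99$.
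\end{lem}
\begin{proof}
Write $\psi_A=GG^\dagger/\|G\|_2^2$, where $G$ is an $r\times s$ matrix of independent standard complex Gaussians. Let $G_1,G_2$ consist of disjoint sets of $a=\lfloor r/2\rfloor$ rows, and put $M=G_1G_2^\dagger$. This is an off-diagonal block of $GG^\dagger$, so by H\"older's inequality
\begin{equation}\label{eq:holder}
\dtr(\psi_A,\tau)\ge\frac{\|M\|_1}{2\|G\|_2^2}\ge\frac{\|M\|_2^3}{2\|M\|_4^2\,\|G\|_2^2}.
\end{equation}
For $W=G_1^\dagger G_1$ and any fixed $Q$, Wick's formula gives $\E[WQW]=a^2Q+a\tr(Q)I$. Hence
\[
\E\|M\|_4^4=a^2s(a^2+2as+1)\le4a^3s^2.
\]
Let $\nu=1/1200$. By Markov's inequality, $\|M\|_4^4\le4a^3s^2/\nu$ and $\|G\|_2^2\le rs/\nu$, except with probability $2\nu$.

Each entry of $M$ is distributed as $\|v\|_2\,\xi$, for independent standard Gaussians $v\in\C^s$ and $\xi\in\C$. We have $\Pr[|\xi|^2\le\nu]\le\nu$. If $\|v\|_2^2\le\nu s$, then at least half of the coordinates of $v$ have squared modulus at most $2\nu$, which has probability at most $4\nu$. So an entry of $M$ has squared modulus at most $\nu^2s$ with probability at most $5\nu$. Except with probability $10\nu$, at least half of the entries exceed this value, and then $\|M\|_2^2\ge\nu^2a^2s/2$.

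The three bounds hold together with probability at least $1-12\nu=0.99$. Substitute them in \eqref{eq:holder} and use $a\ge r/3$.
\end{proof}

\begin{lem}\label{lem:kl}
For $k\ge0$ and $\ell\ge1$,
\[
\KL\big(\Theta_{k,\ell}\,\big\|\,\Theta_{k,0}\otimes\tau^{\otimes\ell}\big)\le\frac1{s^2}\sum_{t=k}^{k+\ell-1}t.
\]
\end{lem}
\begin{proof}
Writing relative entropies as differences of entropies, the left side telescopes into
\[
\sum_{j=0}^{\ell-1}\KL(\Theta_{k,j+1}\|\Theta_{k,j}\otimes\tau).
\]
By data processing it suffices to prove $\KL(\Theta_{t,1}\|\Theta_{t,0}\otimes\tau)\le t/s^2$.

The state $\Theta_{t,0}$ is maximally mixed on the symmetric subspace, so
\[
\Theta_{t+1,0}=\frac1{rs+t}\Big(I+\sum_{i=1}^t\SW_{i,t+1}\Big)(\Theta_{t,0}\otimes I).
\]
Tracing out the last factor $\C^s$ gives
\[
\Theta_{t,1}=\Lambda\,(\Theta_{t,0}\otimes\tau),\qquad
\Lambda=\frac{r(sI+Q)}{rs+t},\qquad Q=\sum_{i=1}^t\SW^A_{i,t+1},
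\]
where $\SW^A$ exchanges only the factors $\C^r$. The operator $\Lambda$ commutes with $\Theta_{t,0}\otimes\tau$. It is thus a classical likelihood ratio, and the relative entropy is at most its variance in that state.

In that state $Q$ has mean $t/r$ and second moment $t+t(t-1)\E[\tr\psi_A^2]/r$. The case $t=1$ of the formula for $\Theta_{t+1,0}$ gives $\E\tr\psi_A^2=(r+s)/(rs+1)\le1/r+1/s$. Therefore
\[
\Var Q\le t+\frac{t^2}{rs},\qquad
\Var\Lambda\le\frac{r^2t}{rs(rs+t)}\le\frac t{s^2}.\qedhere
\]
\end{proof}

\subsection{Lower Bounds for Learning and Discrimination}

Take $\eps_0=\min(1/10,a_0/6)$. For $r\ge2$ let $s=\lfloor a_0^2r/(36\eps^2)\rfloor$, so that $s\ge r$ and $s=\Theta(r/\eps^2)$. By Lemma~\ref{lem:far}, $\dtr(\psi_A,\tau)\ge6\eps$ with probability at least $0.99$. Its mean is therefore at least $5\eps$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
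We give five hard pairs. The first three are unitary and apply for every $r$. The last two are for $r\ge2$.

(a) Let $c_0$ be the identity on two qubits and let $c_1$ be the controlled NOT. Both distributions give $\ket{10}$ with probability $5\eps$ and $\ket{00}$ otherwise. The cost is $5\eps$.

(b) Let $c_0$ be the identity on a qubit and let $c_1$ be the real rotation $R$ by the angle $\arcsin(5\eps)$. Both distributions give $\ket0$. The fidelity is $(1-25\eps^2)^{\ell/2}$, so we may take the cost to be $25\ell\eps^2$.

(c) Use the same channels, but let $D_0$ give $\ket0$ and let $D_1$ give $R^{-1}\ket0$. The output is $\ket0$ in both cases, and we may take the cost to be $25k\eps^2$.

(d) Let $c_0$ trace out $\C^s$, and let $c_1$ always output $\tau$. Both distributions are the Haar measure. The examples are $\Theta_{k,\ell}$ and $\Theta_{k,0}\otimes\tau^{\otimes\ell}$. By Lemma~\ref{lem:kl} and \eqref{eq:std}, we may take the cost to be $\ell(k+\ell)/(2s^2)$.

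(e) The input has two parts, numbered $0$ and $1$, each in $\C^r\otimes\C^s$. The channel $c_j$ outputs the factor $\C^r$ of part $j$. Under $D_j$, part $j$ is a uniformly random purification $\phi$ of $\tau$, and the other part is independent and Haar random. The target outputs $\tau$ in both cases. With $M=\E\,\phi^{\otimes k}$, the examples are
\[
M\otimes\Theta_{k,0}\otimes\tau^{\otimes\ell}\qquad\text{and}\qquad
\Theta_{k,0}\otimes M\otimes\tau^{\otimes\ell}.
\]
The channel of Theorem~\ref{thm:purify} maps $\tau^{\otimes k}$ to $M$. By invariance of the Haar measure, it maps $\Theta_{0,k}$ to $\Theta_{k,0}$. Lemma~\ref{lem:kl} then bounds the fidelity of the examples:
\[
F(M,\Theta_{k,0})^2\ge F(\tau^{\otimes k},\Theta_{0,k})^2\ge1-\frac{k(k-1)}{2s^2}.
\]
So we may take the cost to be $k(k-1)/(2s^2)$, whatever $\ell$ is.

If $r\ge2$ and $k=1$, pair (e) has cost zero, and Lemma~\ref{lem:assouad} shows that no learner exists. In all other cases, pair (a) accounts for the first term of $\Phi$, and pairs (b) and (c) for the second. The third term comes from (d) when $\ell\le k$ and from (e) when $\ell>k$. Thus the smallest available cost satisfies $\beta=O(1/\Phi)$ and $\beta\le5\eps\le1/2$. Lemma~\ref{lem:assouad} gives $T=\Omega(\Phi\log(N/\delta))$.
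\end{proof}

Pairs (a) and (b) use only basis states as inputs, so their bounds also hold for learners that receive descriptions.

\begin{proof}[Proof of the necessity part of Theorem~\ref{thm:prog}]
Consider two random instances with opposite answers, each satisfying the promise with probability at least $0.99$. A solver distinguishes them with error at most $0.11$. By \eqref{eq:std}, their average states have fidelity at most $2/3$. Let $\phi,\phi'$ be fixed pure states at distance $\eps$. We use four such pairs of instances.
\begin{enumerate}
\item Take $(\rho,\rho')=(\phi,\phi')$ and either choice of $\sigma$. This gives $\ell\eps^2\ge1/3$.
\item Take $\sigma=\phi$, with $(\rho,\rho')$ equal to $(\phi,\phi')$ or $(\phi',\phi)$. This gives $k\eps^2\ge1/3$.
\item Take $(\rho,\rho')=(\psi_A,\tau)$ and either choice of $\sigma$. Lemma~\ref{lem:kl} and data processing give $\ell(k+\ell)\ge2s^2/3$.
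\item Take $\sigma=\tau$, with $(\rho,\rho')$ equal to $(\tau,\psi_A)$ or $(\psi_A,\tau)$. Lemma~\ref{lem:kl} gives $k^2\ge2s^2/3$.
\end{enumerate}
The first two give $m=\Omega(1/\eps^2)$. The last two give $km\ge s^2/3=\Omega(r^2/\eps^4)$.
\end{proof}

\begin{cor}
Let $r\ge2$, $\eps\le\eps_0$ and $\delta=1/10$. The total number of quantum states used, $(k+\ell)T^*$, has minimum $\Theta(r\eps^{-5/2}\log N)$ over all $k$ and $\ell$.
\end{cor}
\begin{proof}
We have $(k+\ell)\Phi\ge k/\eps+3r^2/(4k\eps^4)\ge\sqrt3\,r\eps^{-5/2}$. The choice $k=\ell=\lceil r\eps^{-3/2}\rceil$ attains this order.
\end{proof}

\begin{rem}\label{rem:wires}
Take pair (e) with $r=s=2^w$ and $\eps=\eps_0$. It is still a hard pair by Lemma~\ref{lem:far}. Each of its two circuits simply outputs $w$ of its $4w$ input qubits. Lemma~\ref{lem:assouad} gives $Tk^2=\Omega(4^w)$. A proper learner therefore needs $Tk=\Omega(2^w)$ input copies, for any $\ell$.
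\end{rem}

\begin{rem}
The failure at $k=1$ persists for improper learners. Let $c_\pm$ measure a qubit along the Bloch axis $(1,\pm1,0)/\sqrt2$ and output the resulting bit. Under $D_\pm$, draw independent uniform signs $y,w$. The first two Bloch coordinates of the input are $\frac13(y-w,\pm w)$, and the third has a uniform sign and makes the state pure. Given $y$, in both cases the mean Bloch vector is $(y/3,0,0)$ and the output has bias $y/(3\sqrt2)$. So the $(1,\ell)$-examples coincide for every $\ell$.

On the event $y=w$, which has probability $1/2$, the two input distributions agree and the outputs of $c_+$ and $c_-$ are at distance $1/(3\sqrt2)$. The errors of any predictor in the two cases thus sum to at least $1/(6\sqrt2)>1/10$. No learner achieves $\eps\le1/20$ with $\delta<1/2$.
\end{rem}

\subsection{Agnostic Model}\label{sec:agn}

Finally we let the target lie outside $C$. The threshold $3$ below is the one found for classical density estimation by Bousquet, Kane and Moran \cite{BKM}. As in their work and in \cite{CL}, the proof is a birthday argument.

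\begin{thm}
For every $1\le\alpha<3$ there is $\eps>0$ such that the following holds for all large $d$. There is a class $C$ of two unitaries on $\C^d\otimes\C^2$ for which any learner that, for every unitary target $c^*$ and every $D$, outputs $h\in C$ with
\[
\Delta_D(h,c^*)\le\alpha\min_{c\in C}\Delta_D(c,c^*)+\eps
\]
with probability at least $9/10$ needs more than $\sqrt d/2$ examples. Here $\ell=1$, and the inputs come with classical descriptions.
\end{thm}
\begin{proof}
Let $R_u$ be the real rotation by $u$. The states $R_u\ket0$ and $R_{u'}\ket0$ are at distance $|\sin(u-u')|$. Choose $0<a<b<\pi/4$ with
\[
\sin2b+\sin(b-a)>\alpha\sin(a+b).
\]
This is possible because the ratio of the left side to $\sin(a+b)$ tends to $1+2\cos b$ as $a\to0$. Define $q\in(0,1)$ by $(1-q)\sin2a=q\sin2b$.

Let $c_\pm=I\otimes R_{\pm a}$, and let $D$ be uniform on the states $\ket x\ket0$. In world $+$, the target is $\sum_x|x\rangle\langle x|\otimes R_{u_x}$, where independently $u_x=a$ with probability $1-q$ and $u_x=-b$ otherwise. In world $-$, all angles are negated.

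As $d\to\infty$, the errors of $c_+$ and $c_-$ in world $+$ converge in probability to
\[
q\sin(a+b)\qquad\text{and}\qquad q\big(\sin2b+\sin(b-a)\big).
\]
So for small $\eps$ and large $d$, only $c_+$ is acceptable, with probability at least $0.99$. World $-$ is symmetric. The learner therefore distinguishes the worlds with error at most $0.11$.

However, $\E\sin2u_x=0$, so the average of the state $R_{u_x}\ket0$ is the same in both worlds. The data have the same average state unless some input repeats. With $T\le\sqrt d/2$ examples, this has probability at most $1/8$, a contradiction.
\end{proof}

\appendix
\section{The Selection Measurement}\label{app}

We prove Lemma~\ref{lem:select}. The measurement is an operator form of the exponential mechanism \cite{MT}, normalized by the resolvent integral of Beigi and Tomamichel \cite{BT}. The analysis follows the principle that stability implies generalization \cite{BE}. Related ideas on measurements that disturb each copy only slightly appear in \cite{AR,COPW}.

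\paragraph{The measurement} Put $\beta=\sqrt{(\ln N)/(3n)}$. We may assume $\beta\le1/2$, since otherwise the claim is trivial. Let $P_{ij}^{(t)}$ denote $P_{ij}$ acting on copy $t$, and define
\[
Q_{ij}=\sum_{t=1}^nP_{ij}^{(t)},\qquad W_i=\sum_je^{\beta Q_{ij}},\qquad
R_i=W_i^{-1/4},\qquad \Sigma=\sum_iR_i^2.
\]
Let $R$ be the block column with entries $R_i$, so that $\Sigma=R^\dagger R>0$. For $u>0$ put $V(u)=R(\Sigma+u)^{-1}$. Then $\int_0^\infty V(u)^\dagger V(u)\,du=I$, so $V$ is an isometry into a space of square-integrable functions of $u$. We apply $V$ and read the block index. Thus outcome $i$ has the operator
\[
\int_0^\infty(\Sigma+u)^{-1}R_i^2(\Sigma+u)^{-1}\,du.
\]

\paragraph{Leaving out one copy} Fix $t$, and use primes for the same construction with copy $t$ omitted from every $Q_{ij}$. The primed operators act trivially on that copy. We claim that
\begin{equation}\label{eq:stable}
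\|V-V'\|\le4\beta.
\end{equation}
Each $e^{\beta Q_{ij}}$ is a tensor product, so $W_i'\le W_i\le e^\beta W_i'$. Dropping the index $i$, write $W-W'=W^{1/2}XW'^{1/2}$. Then $\|X\|\le e^\beta-1\le2\beta$. The formula $x^{-1/4}=\frac1{\pi\sqrt2}\int_0^\infty u^{-1/4}(x+u)^{-1}du$ and the resolvent identity give
\[
W^{-1/4}W'^{1/4}-I=-\frac1{\pi\sqrt2}\int_0^\infty
\big[(W+u)^{-1}W^{1/2}\big]\,X\,\big[u^{-1/4}W'^{3/4}(W'+u)^{-1}\big]\,du.
\]
The squares of the two bracketed operators integrate to $I$ and $\frac\pi2I$. By Cauchy--Schwarz, the norm of the left side is at most $\|X\|/(2\sqrt\pi)\le\beta$.

Hence $R=(I+E)R'$ for a block diagonal $E$ with $\|E\|\le\beta$. It follows that
\[
\Sigma-\Sigma'=R^\dagger MR',\qquad M=(I+E)-(I+E^\dagger)^{-1},\qquad\|M\|\le3\beta.
\]
The resolvent identity now gives
\[
V(u)-V'(u)=\big[E-R(\Sigma+u)^{-1}R^\dagger M\big]V'(u).
\]
Since $\|R(\Sigma+u)^{-1}R^\dagger\|\le1$ and $V'$ is an isometry, this proves \eqref{eq:stable}.

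\paragraph{From true scores to empirical scores} Write $\langle\cdot\rangle$ for expectation in $\Omega^{\otimes n}$. For each $i$ choose $j(i)$ attaining $v(i)$, and let
\[
G_t=\bigoplus_i\big(v(i)I-P^{(t)}_{i,j(i)}\big),\qquad\|G_t\|\le1.
\]
As $V'$ does not touch copy $t$, we have $\langle V'^\dagger G_tV'\rangle=0$. By \eqref{eq:stable}, $\langle V^\dagger G_tV\rangle\le8\beta$. Averaging over $t$ yields
\begin{equation}\label{eq:gen}
\E\,v(\hat\imath)\le8\beta+\frac1n\Big\langle V^\dagger\Big(\bigoplus_iQ_{i,j(i)}\Big)V\Big\rangle.
\end{equation}

\paragraph{Bounding the empirical score} Operator monotonicity gives $\beta Q_{i,j(i)}\le\ln W_i=-2\ln R_i^2$. By operator concavity,
\[
\beta\sum_iR_iQ_{i,j(i)}R_i\le-2\sum_iR_i^2\ln R_i^2\le-2\Sigma\ln(\Sigma/N).
\]
Multiply on both sides by $(\Sigma+u)^{-1}$ and integrate over $u$. If $i^*$ minimizes $v$, then $\Sigma\ge W_{i^*}^{-1/2}$, and so
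\[
\beta\,V^\dagger\Big(\bigoplus_iQ_{i,j(i)}\Big)V\le2\ln N-2\ln\Sigma\le2\ln N+\ln W_{i^*}.
\]
Finally, $e^{\beta P}\le I+(\beta+\beta^2)P$ for $0\le P\le I$. With Jensen's inequality this gives
\[
\langle\ln W_{i^*}\rangle\le\ln\langle W_{i^*}\rangle\le\ln N+n\beta\,v(i^*)+n\beta^2.
\]
Substituting in \eqref{eq:gen},
\[
\E\,v(\hat\imath)\le v(i^*)+9\beta+\frac{3\ln N}{\beta n}
=v(i^*)+6\sqrt{\frac{3\ln N}n}\le v(i^*)+11\sqrt{\frac{\ln N}n}.
\]
This proves Lemma~\ref{lem:select}. \qed

\end{document}
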